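\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Making the Byzantine Adversary Move First:\\ Asynchronous Agreement with Nearly Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that asynchronous Byzantine agreement among $n$ players, against an adaptive adversary with full information, takes $\tilde\Theta(n^3)$ coin flips. Our protocol tolerates the optimal $f<n/3$ corruptions, never errs, uses polynomial local computation, and has expected latency $O(n^2\log^2 n)$. The best previous latency at this resilience was $\tilde O(n^{12})$. The protocol assigns blame for rigged coins by a rule that can be viewed as playing an online multiobjective game, in which it competes with a Learner to whom the adversary must first disclose its coalition. We also prove that every protocol needs $\Omega(n^3/\log^2 n)$ flips, raising a lower bound from 1998 by a factor of $n$.
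\end{abstract}

\section{Introduction}
In asynchronous Byzantine agreement, $n$ players hold input bits and exchange messages over authenticated channels. An adversary schedules the players and their messages, sees everything that has happened, including past coin flips, and corrupts up to $f$ players at times of his choosing. The other players must all decide the same bit, which must be their common input if they have one. This requires randomness \cite{FLP} and $f<n/3$ \cite{BT}. Since nothing can be hidden from the adversary, the classical protocols take exponential time \cite{BenOr,Bracha}. How expensive the problem really is has remained open. Aspnes \cite{Aspnes} proved that $\Omega(n^2/\log^2 n)$ coin flips are necessary. The fastest protocol we know of for $n=3f+1$, due to Huang, Pettie and Zhu \cite{HPZ24}, has latency $\tilde O(n^{12})$.

Our rule for assigning blame can be described in terms of the \emph{Adversary-Moves-First} (AMF) principle of Lee, Noarov, Pai and Roth \cite{LNPR}. Suppose a Learner could meet many objectives at once if her opponent's move were announced. By the minimax theorem, she can meet any weighted combination of them without the announcement. Updating the weights multiplicatively turns this into a guarantee over time.

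Here the objectives are the players, and the Learner's task is to blame nobody unjustly. Statistical tests identify pairs of players of which at least one is corrupt. If the adversary announced his coalition, even fractionally, the Learner could blame the likelier culprit in each pair. Hence, without any announcement, she can assign blame so that good players never lose more weight than corrupt ones. An additive regret term would use up the margin of one player that is available when $n=3f+1$. We therefore remove equal weight from both members of a pair, which satisfies a one-round inequality like that of \cite{LNPR}, and do our own accounting across rounds.

\paragraph{Quadratic Latency at Optimal Resilience:} We give a protocol for $f<n/3$ with expected latency $O(n^2\log^2 n)$, in which good players make $O(n^3\log^2 n)$ flips in expectation (Theorem~\ref{thm:upper}). The players vote at random and keep a tally. We test each vote against the tally that its author saw, and against the votes cast concurrently with it. An exact expansion of the squared tally shows that the adversary cannot keep forcing near-ties while passing these tests.

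\paragraph{A Matching Lower Bound:} For $f=\Omega(n)$, every protocol needs $\Omega(n^3/\log^2 n)$ flips by good players (Theorem~\ref{thm:lower}). A flip may be a draw from any finite distribution. This determines the number of flips up to a factor $O(\log^4 n)$. It also shows that some good player must take $\tilde\Omega(n^2)$ successive randomized steps. It does not give a quadratic lower bound on latency, since a player may take many steps in one unit of time. We leave that question open.

\subsection{Additional Related Work}
King and Saia \cite{KS} gave the first polynomial protocols in this model and introduced statistical detection of corrupt players. For $f$ a small constant fraction of $n$, they obtain latency $O(n^3)$, or $O(n^{2.5})$ with exponential local computation. Huang, Pettie and Zhu reached $f<n/4$ \cite{HPZ22}, and then latency $\tilde O(n^4/\epsilon^8)$ for $n=(3+\epsilon)f$ \cite{HPZ24}. Theirs is the closest work. Testing pairs of players for correlation, and removing equal weight from both members of a suspicious pair, are their ideas. They test sums of long blocks of votes, whereas we test individual votes and retain the evidence across weight updates. Much faster protocols exist against a static adversary, if a small probability of error is allowed \cite{KKKSS}.

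We use several standard tools: voting coins \cite{AH,BR}, validation of messages by their causal history \cite{Bracha,DAG}, and approximate agreement \cite{DLPSW}. Approximate agreement was used to build coins with private channels in \cite{FKT}.

With crash faults only, $\Theta(n^2)$ total steps are necessary and sufficient in shared memory \cite{AC}. Our lower bound builds on the valency argument of \cite{FLP} and on Aspnes's probabilistic version of it \cite{Aspnes}. In particular, Lemma~\ref{lem:hide} is a form of his coin-flipping theorem. The probability of a long execution was bounded from below, for weaker schedulers, in \cite{ACH}. Lemma~\ref{lem:force}, on forcing unlikely events, is in the line of \cite{EMM,HKH}. We prove the version we need and claim no priority for it.

\section{General Framework}\label{sec:framework}
\subsection{The Setting}
An Adversary (he) controls an unknown coalition $B\subseteq[n]$ with $|B|\le f$. A Learner (she) keeps weights $\chi\in[0,1]^n$, initially all $1$. Player $k$ is \emph{active} if $\chi_k\ge\gamma:=1/(4n)$. Each round $t\in[T]$ goes as follows.
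\begin{enumerate}
\item The Adversary reveals a family of \emph{disputes}. Each is a set of one or two active players that meets $B$. Fix a maximal family of pairwise disjoint disputes, chosen greedily. Call it the \emph{matching}, and let $\nu^t$ be its size.
\item The Learner chooses a \emph{blame vector} from the set $\x^t$ of those $p\in[0,1]^n$ that are supported on disputed players and have $\sum_kp_k\ge\nu^t$.
\item Each $\chi_k$ is multiplied by $1-p_k$.
\end{enumerate}
Let $\y^t$ be the set of $y\in[0,1]^n$ with $\sum_{k\in e}y_k\ge1$ for every dispute $e$. It contains the indicator vector of $B$. We give the Learner one loss coordinate $p_k(1-2y_k)$ per player.

\begin{definition}[AMF Value \cite{LNPR}]
The AMF value of round $t$ is $w_A^t:=\sup_{y\in\y^t}\min_{p\in\x^t}\max_{k}\,p_k(1-2y_k)$.
\end{definition}

\subsection{General Algorithm}
\begin{lemma}\label{lem:amf}
We have $w_A^t\le0$. Consequently, some $p\in\x^t$ satisfies $\sum_k\chi_kp_k(1-2y_k)\le0$ for all $y\in\y^t$.
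\end{lemma}
\begin{proof}
Given $y$, let $p$ indicate the disputed players with $y_k\ge1/2$. This set meets every dispute, so $p\in\x^t$, and every coordinate is nonpositive. The weighted sum is affine in each of $p$ and $y$, and both action sets are convex and compact. The minimax theorem gives the second claim.
\end{proof}

Such a strategy has a closed form.

\begin{algo}[Assigning Blame]\label{alg:blame}
For each dispute $e$ in the matching and each $k\in e$, set $p_k=(\min_{j\in e}\chi_j)/\chi_k$. Set all other $p_k$ to zero.
\end{algo}

Indeed, each matched dispute $e$ has a member with $p_k=1$. Its contribution to the weighted sum is $(\min_{j\in e}\chi_j)(|e|-2\sum_{k\in e}y_k)\le0$.

Asynchronous players cannot agree on the disputes, so we allow several copies of the Learner. In \emph{$\zeta$-distributed play}, each round starts with finitely many weight vectors, any two within $\zeta$ in $\ell_\infty$. Each copy receives its own disputes and applies Algorithm~\ref{alg:blame}. The next round's vectors are convex combinations of the results. Now $\nu^t$ denotes the smallest matching size among the copies.

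\begin{theorem}[Guarantee of Algorithm~\ref{alg:blame}]\label{thm:blame}
In $\zeta$-distributed play with $\zeta\le1/(12n^2T)$, every weight vector satisfies $\sum_{k\notin B}\chi_k\ge n-2f$. Moreover, $\sum_t\nu^t\le3n\ln(4n+1)+1$.
\end{theorem}
\begin{proof}
Take $y$ to be the indicator of $B$ in Lemma~\ref{lem:amf}. Each update then preserves the inequality
\[\sum_{k\notin B}(1-\chi_k)\le\sum_{k\in B}(1-\chi_k).\]
Convex combinations preserve it too. The right side is at most $f$, which gives the first claim.

For the second, let $\chi^t$ be one of the vectors at the start of round $t$. If any copy updates $\chi$ to $\chi'$, then
\[\sum_k\frac{\chi'_k-\chi^t_k}{\chi^t_k+\gamma}\le\frac{n\zeta}{\gamma}-\sum_k\frac{p_k\chi_k}{\chi_k^t+\gamma}\le4n^2\zeta-\frac{\nu^t}{3},\]
because $\chi^t_k+\gamma\le3\chi_k$ for active $k$. The left side is affine in $\chi'$, so the bound also holds for $\chi^{t+1}$. By concavity, it bounds the change in $\sum_k\ln(\chi^t_k+\gamma)$. This potential ranges over an interval of length $n\ln(4n+1)$. Sum over $t$.
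\end{proof}

\section{Agreement with Quadratic Latency}\label{sec:upper}
\paragraph{Setting} Bits are $\pm1$. A player is \emph{good} if it is never corrupted, and $B$ is the set of the others. Latency is the time until all good players decide, when local computation is instantaneous and messages between good players take at most one unit. Players have no clocks. We assume $n\ge4$.

\begin{theorem}[Upper Bound]\label{thm:upper}
For $f<n/3$, Algorithm~\ref{alg:ba} always satisfies agreement and validity. Its expected latency is $O(n^2\log^2n)$, and good players flip $O(n^3\log^2n)$ fair coins in expectation. Each local action takes time polynomial in $n$ and the length of the player's history.
\end{theorem}

\subsection{Posts and Steps}
\begin{fact}[Reliable Broadcast \cite{Bracha}]
For $f<n/3$ there is a deterministic broadcast primitive in which no two good players receive different messages from the same instance. A good sender's message reaches all good players within $3$ time units. A message received by one good player reaches all of them within $2$ further units.
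\end{fact}

Each player reliably broadcasts a numbered sequence of \emph{posts}. A post carries a bit and names some other posts, including its author's preceding one. A player \emph{accepts} a post after receiving it and accepting all posts it names. We consider only posts that good players eventually accept. Write $u\prec v$ for the transitive closure of ``$v$ names $u$'', and $u\parallel v$ if $u$ and $v$ are distinct and incomparable. The \emph{view} of $v$ is $P(v):=\{u:u\prec v\}$.

Some posts are \emph{steps} of the protocol. A player's first post is a step. A later post $v$, whose author's last step was $a$, is a step if:
\begin{enumerate}
\item $n-f$ distinct players each have a post $u$ with $a\preceq u\prec v$; and
\item $P(v)$ enables the author's next step in Algorithm~\ref{alg:ba}.
\end{enumerate}
We then write $v=a^+$ and $a=v^-$. The meaning of a step is computed from its view and its bit. Thus corrupt players can only choose their bits, their views and their timing.

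An uncorrupted player names everything it has accepted. Once it has accepted its own last post $u$, it posts again as soon as the new post would be a step, or would have in its view a step $s\not\preceq u$.

A good player's post is \emph{born} when it is created. Any other post is born when a good player first accepts it. Birth order extends $\prec$. A \emph{prefix} is an initial segment of the steps in this order.

\begin{lemma}\label{lem:steps}
(a) For steps $b,c$ with successors, $b\prec c^+$ or $c\prec b^+$.
(b) The steps in the view of any step differ from some prefix in at most one step per player.
(c) If a good player has taken a step, and its next step stays enabled for $12$ time units, then it takes that step.
\end{lemma}

\subsection{The Protocol}
The protocol runs in iterations, grouped into \emph{epochs} of $T$ iterations. Put
\[K=32n,\qquad N=K^2,\qquad\Lambda=C_1\ln(nT),\qquad\zeta=1/(16KNT).\]
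Here $C_1$ and then $C_2$ are large constants, and $T=\Theta(n\log^2n)$ is chosen so that $T\ge C_2n\Lambda^2$.

In each iteration a player obtains a \emph{state} $(\beta,\chi)\in[-1,1]\times[0,1]^n$, and may then take steps called \emph{ballots}. The \emph{tally} $S_s$ of a subsequent step $s$ in this iteration is $4K\beta$ plus the sum of the votes of this iteration's ballots in $P(s)$. The \emph{vote} $v_a$ of a ballot $a$ is its bit if $|S_a|<K$, and is $0$ otherwise. In the former case an uncorrupted player draws the bit uniformly at random. No other coins are used. The \emph{rank} $\rho_a$ is the number of this iteration's ballots in $P(a)$, and $\psi_a:=(\rho_a+1)/N$.

\begin{definition}[Tests]
For a set $U$ of ballots, let $U_i$ be those of player $i$. There are two coordinates for each player and one for each pair:
\[\ell_{i,0}(U)=\sum_{a\in U_i}v_a,\qquad
\ell_{i,1}(U)=-\sum_{a\in U_i}\psi_av_a\frac{S_a}{K},\qquad
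\ell_{\{i,j\}}(U)=-\sum_{\substack{a\in U_i,\ b\in U_j,\ a\parallel b\\ \text{same iteration}}}\max(\psi_a,\psi_b)\,v_av_b.\]
For a coordinate $e$, let $k_e(U)$ count the ballots in $U$ by the players of $e$. A view \emph{fails test $e$ on $I$}, for an interval $I$ of iterations, if the set $U$ of its ballots from $I$ has $|\ell_e(U)|>\Lambda\sqrt{1+k_e(U)}$.
\end{definition}

A view is \emph{closed} for iteration $t$ if it contains at least $N$ ballots of iteration $t$, contains a stop step of iteration $t$, or fails a test on $\{t\}$.

\begin{algo}[Agreement, for player $i$]\label{alg:ba}
The first step carries the input. The second is the report of iteration $0$, enabled by seeing $n-f$ inputs. Its state consists of their majority bit and the all-ones weights. Throughout, ties go to $+1$, and among more than $n-f$ available steps we use those of the lowest-numbered authors. For $t=1,2,\dots$:
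\begin{enumerate}
\item \emph{Average.} Take $\lceil\log_2(2/\zeta)\rceil$ steps. Each is enabled by seeing $n-f$ steps of the preceding stage, and its state is the mean of theirs. For the first of these steps, the preceding stage is the reports of iteration $t-1$. The last state $(\beta,\chi)$ is the player's state for iteration $t$. If $|\beta|\ge1/2$, decide the sign of $\beta$ and continue to participate.
\item \emph{Vote.} If the view is closed, the next step is a \emph{stop}, which ends this stage. Otherwise the next step is a ballot, enabled only if $\chi_i\ge1/(2n)$.
\item \emph{Report.} The step after the stop is a \emph{report}. Its disputes are the player sets of the following tests, keeping only sets whose members are all active in $\chi$:
\begin{itemize}
\item tests failed on $\{t\}$ by the view of some iteration-$t$ stop that the report sees;
\item tests failed by the report's own view on the iterations of the current epoch through $t$.
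\end{itemize}
Update $\chi$ by Algorithm~\ref{alg:blame}, unless this would make $\sum_k\chi_k<n-2f$. If $t$ ends an epoch, reset $\chi$ to all ones. The report's state consists of the sign of its tally and these weights.
\end{enumerate}
\end{algo}

\subsection{Analysis}
Two sets of $n-f$ steps from one stage differ in at most $f$ members each. Hence each averaging stage at least halves the range of every coordinate, and all states for one iteration are within $\zeta$ of each other. Call an iteration \emph{successful} if all its reports have the same sign.

Let $W^t$ be the set of all ballots of iteration $t$, and let $W^t_r$ be those of rank below $r$. Thus $W^t=W^t_N$. The next two lemmas, like Lemma~\ref{lem:steps}, are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:geometry}
In every execution and every iteration $t$:
\begin{enumerate}
\item[(a)] $\min(r,|W^t|)\le|W^t_r|\le r+2n$. In particular, $|W^t|\le2N$.
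\item[(b)] For $a\in W^t$, the sets $P(a)\cap W^t$ and $W^t_r$ differ in at most $4n+|r-\rho_a|$ ballots.
\item[(c)] A report of iteration $t$ sees all ballots of iterations up to $t$, except possibly each player's last such ballot.
\item[(d)] Every coordinate has $|\ell_e(W^t)|\le7\Lambda K$. Deleting the ballots missed in (c) changes a coordinate by at most $6\Lambda K$.
\end{enumerate}
\end{lemma}

An epoch is \emph{sound} if no step's view fails a test involving only good players on an interval within that epoch.

\begin{lemma}\label{lem:sound}
The first $h$ epochs are all unsound with probability at most $n^{-h}$.
\end{lemma}

We now show that an unsuccessful iteration leaves evidence. Give the coordinates $(i,0)$, $(i,1)$ and $\{i,j\}$ the weights $c_e=0$, $2K$ and $2$, respectively. Set $\Gamma^t:=\sum_ec_e\ell_e(W^t)$.

\begin{lemma}\label{lem:evidence}
If iteration $t$ is unsuccessful, then $\Gamma^t\ge-5n^2$. If also $|W^t|\ge N$, then $\Gamma^t\ge n^2$.
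\end{lemma}
\begin{proof}
Drop the superscript. Fix one player's $\beta$ and put $S(U)=4K\beta+\sum_{a\in U\cap W}v_a$. Every tally satisfies $|S_s-S(P(s))|\le4K\zeta$. Two reports have opposite signs, so Lemma~\ref{lem:geometry}(c) gives $|S(W)|\le2n$.

\emph{Step 1: Expand the squared tally.} Rank increases along $\prec$. Hence, for every $r$,
\[S(W)^2-S(W_r)^2=\sum_{a:\,\rho_a\ge r}\Big(v_a^2+2v_aS(P(a))\Big)+2\sum_{\substack{\{a,b\}:\ a\parallel b\\ \max(\rho_a,\rho_b)\ge r}}v_av_b.\]
Average over $r=0,\dots,N-1$, which produces the weights $\psi$. Replacing each $S(P(a))$ by $S_a$ changes the result by at most $16NK\zeta\le1$. Therefore
\[\Gamma\ge\sum_a\psi_av_a^2+\frac1N\sum_{r=0}^{N-1}S(W_r)^2-4n^2-1.\]
This proves the first claim. For the second, we show that one of the first two terms is at least $N/32=32n^2$.

\emph{Step 2: Many nonzero votes.} Suppose at least $N/2$ votes are nonzero. At most $N/8+2n\le N/4$ ballots have rank below $N/8$. So the first term is at least $(N/4)/8$.

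\emph{Step 3: Many zero votes.} Otherwise at least $N/2$ ballots have $|S_a|\ge K$. Split the ranks into blocks of $n$ consecutive values. By Lemma~\ref{lem:geometry}(a), each block holds at most $3n$ ballots, so at least $N/(6n)$ blocks hold a zero vote. For every $r$ in such a block, Lemma~\ref{lem:geometry}(b) gives $|S(W_r)|\ge K-1-5n\ge K/2$. The second term is thus at least $K^2/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: Agreement and validity.} Suppose a good player decides $b$ in iteration $t$. Then every state for that iteration has $b\beta\ge1/4$. By induction along $\prec$, all its votes are zero, and all its reports have sign $b$. After any successful iteration with sign $b$, every later state has $\beta=b$. All good players then decide $b$, and later iterations use no coins. Considering the first iteration with a decision gives agreement. If all good inputs are $b$, then iteration $0$ is successful with sign $b$, since $n-2f>f$.

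\emph{Step 2: Duration of an iteration.} Measure from the time at which all good players have made their previous report. Averaging takes $O(\log n)$ time. Suppose $g\ge1$ good players are allowed to vote. By Lemma~\ref{lem:steps}(c), some good player stops within $O(N/g)$ further time, and all report within $O(1)$ after that.

Every state has total weight at least $n-2f$, so the good players have weight at least $n-3f\ge1$. A player with weight at least $1/n$ in one state is allowed to vote by its own state. Hence $g\ge1$ always, and every iteration takes $O(n^2)$ time.

In a sound epoch every dispute meets $B$. By induction, Theorem~\ref{thm:blame} applies and no update is refused. The good players then have weight above $n/3$. So $g=\Omega(n)$, and each iteration takes $O(n)$ time.

\emph{Step 3: A sound epoch has a successful iteration.} Suppose not, and number its iterations $1,\dots,T$. Let $\nu^t$ be the smallest matching size among the reports of iteration $t$. By Theorem~\ref{thm:blame}, $\nu:=\sum_t\nu^t=O(n\log n)$. Anyone who casts a ballot in iteration $t$ is active in every state for that iteration.

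If $|W^t|<N$, then a $\prec$-minimal stop of iteration $t$ must be caused by a failed test. Every report sees such a stop, so $\nu^t\ge1$. Lemma~\ref{lem:evidence} now gives
\begin{equation}\label{eq:low}
\sum_t\Gamma^t\ge n^2T-6n^2\nu.
\end{equation}

For an upper bound, let $k_e$ count ballots over the whole epoch, and set $\tau_e=\Lambda\sqrt{1+k_e}+6\Lambda K$. Let $D^t$ be the set of coordinates with $\ell_e(W^t)\ne0$ and $\sum_{s\le t}\ell_e(W^s)>\tau_e$. Looking at the last time that the cumulative sum is at most $\tau_e$, and using Lemma~\ref{lem:geometry}(d), we get
\[\sum_t\ell_e(W^t)\le\tau_e+7\Lambda K\,|\{t:e\in D^t\}|.\]
By Lemma~\ref{lem:geometry}(c,d), each $e\in D^t$ gives a dispute in every report of iteration $t$. Matchings are maximal, so some set of at most $2\nu^t$ players meets all of these disputes. The coordinates involving one player have total weight at most $2K+2n=66n$. Thus $\sum_{e\in D^t}c_e\le132n\nu^t$.

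The epoch has at most $2TN$ ballots, so Cauchy--Schwarz gives $\sum_ec_e\tau_e=O(\Lambda n^2(\sqrt{nT}+n))$. Altogether,
\[\sum_t\Gamma^t=O\big(\Lambda n^2(\sqrt{nT}+n+\nu)\big).\]
With \eqref{eq:low}, this yields $T=O(\Lambda\sqrt{nT}+\Lambda n\log n)$, with an absolute constant. For large $C_2$ this contradicts $T\ge C_2n\Lambda^2$.

\emph{Step 4: Totals.} By Lemma~\ref{lem:sound}, the expected number of epochs before the first sound one is at most $2/n$. Each takes $O(Tn^2)$ time. The sound epoch and the averaging that follows it take $O(Tn)$ time. Each epoch uses at most $2TN$ flips by good players. Finally, an operation on states adds only $O(\log n)$ bits to their common denominator, so local computation is polynomial.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
\paragraph{Setting} Consider any protocol that always satisfies agreement and validity, and terminates almost surely, with up to $f$ corruptions. An \emph{event} at a player either delivers a message to its inbox or activates it. An activation is either a deterministic computation or a \emph{flip}. A flip draws from a finite distribution and changes only the local state. The kind of the next activation, and the distribution of a flip, depend on the local state apart from the inbox. The adversary chooses the events, and may corrupt a player between any two of them.

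\begin{theorem}[Lower Bound]\label{thm:lower}
Let $f=\Omega(n)$. For some inputs and some adversary, with probability at least $1/2$, the good players make $\Omega(n^3/\log^2n)$ flips before any of them decides.
\end{theorem}

The proof has two parts, proved in Appendix~\ref{app:lower}. First, scheduling alone makes a very long execution only moderately unlikely. Put $k=\lfloor f/2\rfloor$ and $M=\lfloor k^2/(80\ln n)\rfloor$.

\begin{lemma}\label{lem:long}
Let $n$ be large, and let $J\ge1$ be an integer. For some inputs and some deterministic scheduler using boundedly many events and no corruptions, the following has probability at least $n^{-21J}$: there are $JM$ flips before any decision, with at most $\lceil4JM/f\rceil$ by each player.
\end{lemma}

Second, a few rigged players can make an unlikely event certain.

\begin{lemma}\label{lem:force}
Fix inputs and a deterministic scheduler using boundedly many events. Let $E$ be an event of probability $q>0$. An adversary who only replaces the outcomes of flips by players he corrupts can force $E$, with at most $7\sqrt{n\ln(1/q)}$ corruptions in expectation.
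\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\lfloor cn/\ln n\rfloor$ for a small constant $c$, and force the event of Lemma~\ref{lem:long}. The expected number of corruptions is at most $7n\sqrt{21c}\le f/16$. The adversary gives up if he would need more than $f/8$, which has probability at most $1/2$. When the attack ends, he schedules everything fairly. If he has not given up, the good players have made at least $JM-(f/8)\lceil4JM/f\rceil\ge JM/3$ flips.
\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
(a) Some player has posts $u,u'$ with $b\preceq u\prec b^+$ and $c\preceq u'\prec c^+$. One player's posts are comparable. If $u\preceq u'$ then $b\prec c^+$, and otherwise $c\prec b^+$.

(b) Given a step $s$, let $b$ be the latest-born step with $b^+\preceq s$, and let $H$ be the prefix ending at $b$. If there is no such step, take $H$ empty. If $c,c^+\in H$, then $b\not\prec c^+$, so $c\prec b^+\preceq s$ by (a). If $c\in P(s)\setminus H$, then $c^+\notin P(s)$ by the choice of $b$. Both $H$ and $P(s)$ contain an initial segment of each player's steps, and the claim follows.

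(c) All good players accept the previous step within $3$ units. Within $6$, each has accepted its own outstanding post and has made a post that equals or sees the step. The author accepts these within $9$ units, and can post again within $12$.
\end{proof}

A \emph{run} is a sequence of consecutive ballots of one player in one iteration.

\begin{observation}\label{obs:run}
The ballots of player $j$ in a given iteration that are concurrent with a ballot $a$ form a run. On any run, $|\sum_b\max(\psi_a,\psi_b)v_b|$ is at most the largest absolute vote sum of a subrun.
\end{observation}
Indeed, the ballots of $j$ that precede $a$ form an initial segment, and those that follow $a$ form a final segment. The weights lie in $[0,1]$ and are nondecreasing along a run, so the bound follows from summation by parts.

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Let $H_r$ be the first $r$ ballots of $W^t$ in birth order, or all of them if there are fewer.

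(a) Clearly $H_r\subseteq W^t_r$. Let $b$ be the latest-born ballot with $b^+\in W^t_r$. If there is none, then $|W^t_r|\le n$. Otherwise, say $b$ is the $j$th ballot. By Lemma~\ref{lem:steps}(a), $b^+$ sees all of $H_j$ except possibly one ballot per player. So $j-n<r$. Also, $W^t_r\setminus H_j$ has at most one ballot per player.

(b) By Lemma~\ref{lem:steps}(b), $P(a)\cap W^t$ differs from some $H_j$, with $j\le|W^t|$, in at most $n$ ballots. Then $|j-\rho_a|\le n$, so it differs from $H_r$ in at most $2n+|r-\rho_a|$ ballots. By (a), $H_r$ and $W^t_r$ differ in at most $2n$.

(c) Let the report be $s^+$, where $s$ is a stop. Let $b\prec b'$ be ballots of one player from iterations up to $t$. If $s\prec b^+$, then $b'$ sees $s$. It therefore sees a stop of its own iteration, which is impossible for a ballot. So $b\prec s^+$ by Lemma~\ref{lem:steps}(a).

(d) A ballot's view is not closed, so in that view every coordinate on its iteration is at most $\Lambda K$ in absolute value. Applying this to $(j,0)$ shows that every run has absolute vote sum at most $2\Lambda K+2\le3\Lambda K$. By Observation~\ref{obs:run}, deleting a player's last ballot changes a coordinate by at most $3\Lambda K$. A coordinate involves at most two players, which proves the second claim.

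For the first claim and a single player, use the view of its last ballot in $W^t$. For a pair with last ballots $a$ and $b$, Lemma~\ref{lem:steps}(a) gives $a^-\prec b$ or $b^-\prec a$. So one of the two views contains all the pair's ballots in $W^t$ except possibly $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Put $\lambda=\ln(nT)$ and fix an epoch. As uncorrupted players cast ballots, we track the following running sums:
\begin{itemize}
\item the votes of player $i$ in each fixed range of its ballot numbers within the epoch;
\item each coordinate $(i,1)$ and $\{i,j\}$, on each interval of the epoch's iterations.
\end{itemize}
A sum is frozen when one of its players is corrupted. Each has the form $R=\sum_aA_a\xi_a$, where $\xi_a$ is a fresh fair sign and $A_a$ is known before it is drawn. For a pair this holds because each product is entered when its later ballot is born. Whether the two ballots are concurrent is then determined by that ballot's view. Write $V=\sum_aA_a^2$.

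\emph{Step 1: A surrogate loss.} A player casts at most $N$ ballots per iteration. So the number of sums, and every $V$, are bounded by a fixed polynomial in $nT$. Let $L$ be the mean of $\exp(\eta R-\eta^2V/2)$ over all sums and all $\eta=\pm2^j$ with integer $|j|\le C\lambda$, for a large constant $C$. Since $\cosh z\le e^{z^2/2}$, this is a supermartingale starting at $1$. Freeze it if it reaches $n$.

Each flip affects the surrogate of only one epoch. The product of the first $h$ surrogates is therefore a supermartingale, and they all reach $n$ with probability at most $n^{-h}$. If $L$ stays below $n$, then optimizing over $\eta$ gives, for every sum and at all times,
\begin{equation}\label{eq:dev}
|R|=O\big(\sqrt{\lambda(1+V)}\big).
\end{equation}
It remains to show that \eqref{eq:dev} implies soundness.

\emph{Step 2: Single players.} A view contains an initial segment of a good player's ballots, and the coefficients are at most $1$ in absolute value. So \eqref{eq:dev} covers both of its tests. It also bounds the vote sum of each of its runs of length $m$ by $O(\sqrt{\lambda m})$.

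\emph{Step 3: Pairs.} Let $i$ and $j$ be good. For a ballot $a$ of $i$, the coefficient $A_a$ is zero or a weighted sum over a run of $j$. This run consists of the ballots of that iteration born before $a$ but not seen by it. Let $m_a$ be its length. Observation~\ref{obs:run} and Step 2 give $A_a^2=O(\lambda m_a)$.

By Lemma~\ref{lem:steps}(a), at most one ballot of this run was born before $a^-$. The time intervals from $a^-$ to $a$ are disjoint for different ballots of $i$. Summing over both players gives $\sum_am_a\le2k_e$ on any prefix. Thus $V=O(\lambda k_e)$, and the coordinate is $O(\lambda\sqrt{1+k_e})$ on every prefix.

By Lemma~\ref{lem:steps}(b), a view differs from a prefix by at most one ballot of each of $i$ and $j$. Observation~\ref{obs:run} and Step 2 bound their effect by $O(\sqrt{\lambda(1+k_e)})$. The test therefore passes when $C_1$ is large.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

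\subsection{Biasing a Game by Hiding Flips}
Consider a finite tree of depth at most $M$, with leaves labeled $\pm1$. Each internal node has a distribution over ordinary children, and one special child. A controller sees the ordinary child that is drawn. He either moves there, or pays a token and moves to the special child.

\begin{lemma}[After \cite{Aspnes}]\label{lem:hide}
With $k$ tokens, the controller can reach one of the two labels with probability at least $1-e^{-k^2/(8M)}$.
\end{lemma}
\begin{proof}
Let $\sigma(z)=1/(1+e^{-z})$ and $d=k/(2M)$. For a node and a number of tokens, let $l$ and $u$ be the least and greatest achievable probabilities of $+1$. Define the \emph{width} of $[l,u]$ as $\sigma^{-1}(u)-\sigma^{-1}(l)$, or as $\infty$ if $l=0$ or $u=1$. We claim that at height at most $h$, with $j$ tokens, the width is at least $jd-hd^2$. This is clear at leaves and for $j=0$.

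Otherwise put $s=jd-(h-1)d^2$. With $j-1$ tokens, the special child has an interval $[l^*,u^*]\subseteq[l,u]$ of width $w\ge s-d$. We may assume that $g:=s-w>0$, so $g\le d$. Each ordinary child $\omega$ has width at least $s$. Hence there are $z_\omega,z'_\omega\ge0$ with sum $g$ such that
\[\max(u_\omega,u^*)\ge\sigma(\sigma^{-1}(u^*)+z_\omega),\qquad\min(l_\omega,l^*)\le\sigma(\sigma^{-1}(l^*)-z'_\omega).\]
The expectations of the left sides are $u$ and $l$. On an interval of length $d$, the derivative $\sigma'$ varies by a factor of at most $e^d$. So $\E\,\sigma(\theta+z_\omega)\ge\sigma(\theta+e^{-d}\,\E z_\omega)$, and symmetrically for $z'$. The width is thus at least $w+e^{-d}g\ge s-d^2$, as claimed.

The root has width at least $k^2/(4M)$. Therefore $\sigma^{-1}(u)\ge k^2/(8M)$ or $\sigma^{-1}(l)\le-k^2/(8M)$.
\end{proof}

\subsection{Long Executions: Proof of Lemma~\ref{lem:long}}
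Put $\delta=n^{-10}$. Our schedulers are deterministic. They never activate an \emph{exhausted} player, meaning one who has made $\lceil4JM/f\rceil$ flips. An execution \emph{ends} at the first decision, whose value is its \emph{outcome}, or at flip number $JM$, which we call an \emph{overrun}. At most $f/4$ players are ever exhausted. A schedule that is fair to all but at most $f$ players ends almost surely, since the omitted players could have crashed.

For a configuration $C$, including its flip counts, let $A_b(C)$ be the supremum over schedulers of the probability of outcome $b$ or an overrun. Call $C$:
\begin{itemize}
\item \emph{open} if $A_b(C)\ge\delta$ for both $b$;
\item \emph{strong} if $A_b(C)\ge1-3\delta$ for both $b$;
\item \emph{rich} if some scheduler from $C$, with probability at least $\delta$, overruns or reaches an open configuration after at least $M$ further flips.
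\end{itemize}
An overrun has all three properties. A configuration ended by a decision has none.

\begin{lemma}\label{lem:adjacent}
Let $C$ be neither ended nor rich, and let $F$ be a set of at most two players. There is a bit $b$ such that $A_b(C')\ge1-3\delta$ for every $C'$ obtainable from $C$ by zero or more events at $F$.
\end{lemma}
\begin{proof}
Schedule the unexhausted players outside $F$ in round-robin order, delivering their messages. After any flip, allow a controller to halt the flipping player permanently, at most $k$ times in all. The value of that flip then has no effect on the others. At most $2+f/4+k\le f$ players are omitted.

Pause after $M$ flips, or when the execution ends, at a configuration $D$. Label $D$ by $+1$ if continuing without further halts gives outcome $+1$ with probability at least $1/2$, and by $-1$ otherwise. The label does not depend on the values of the hidden flips. By Lemma~\ref{lem:hide}, some label $b$ can be reached with probability at least $1-\delta$.

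Since $C$ is not rich, $D$ is open with probability below $\delta$. If $D$ has label $b$, then $A_b(D)\ge1/2$. If moreover $D$ is not open, then $A_{-b}(D)<\delta$, so continuing gives outcome $b$ with probability at least $1-\delta$. We thus have a scheduler that avoids $F$ and gives outcome $b$ with probability at least $1-3\delta$.

Imitate this scheduler from $C'$, withholding any new messages from $F$. The other players behave as before, except that the overrun may come sooner. By agreement, $C'$ cannot contain a decision for $-b$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $C$ not be ended, and let $e$ be an available deterministic event or the null event. Suppose $A_b(e(C))<1-3\delta$. For every $q<A_b(C)$, some scheduler reaches, with probability at least $q$, either a rich configuration or a strong one in which $e$ has occurred.
\end{lemma}
\begin{proof}
Follow a scheduler that gives outcome $b$ or an overrun with probability at least $q$. For a configuration $D$ on the way, let $\hat D=D$ if $D$ is ended or $e$ has occurred, and $\hat D=e(D)$ otherwise. Note that $e$ stays available and deterministic until it occurs. Pause at the first $D$ that is rich or has $A_b(\hat D)\ge1-3\delta$. This happens with probability at least $q$.

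Suppose $D$ is not rich. Then it has a predecessor $D_0$, which is not rich and has $A_b(\hat D_0)<1-3\delta$. Both $\hat D_0$ and $\hat D$ arise from $D_0$ by events at the same set of at most two players. The bit given by Lemma~\ref{lem:adjacent} must therefore be $-b$, so $\hat D$ is strong. In particular $D$ is not ended, and we can move to $\hat D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
\emph{Step 1: Some initial configuration is open.} Change the inputs from all $-1$ to all $+1$, one at a time. Take the first input vector with $A_{+1}\ge1/2$. If it is all $-1$, then it has $A_{-1}=1$ by validity. Otherwise, consider a fair schedule that omits the player whose input just changed. It behaves identically on this vector and the preceding one, which shows that $A_{-1}>1/2$.

\emph{Step 2: From open to strong or rich.} By Lemma~\ref{lem:repair} with the null event, this can be done with probability at least $\delta/2$.

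\emph{Step 3: From strong to rich.} Keep a fair queue of deliveries and of activations of unexhausted players. In each \emph{phase} we start from a strong configuration $C$, carry out the next event $e$ in the queue, and restore strength. We quit on reaching a rich configuration.

If $e$ is deterministic, apply it if $e(C)$ is strong. Otherwise use Lemma~\ref{lem:repair}, which fails with probability at most $4\delta$.

If $e$ is a flip, apply it. Any scheduler from $C$ can be imitated after this flip, so $\E\,A_b(e(C))\ge A_b(C)$. By Markov's inequality, both values $A_b(e(C))$ exceed $1-\sqrt\delta$, except with probability $6\sqrt\delta$. If necessary, now use Lemma~\ref{lem:repair} with the null event. The phase fails with probability at most $7\sqrt\delta$.

Whether a phase contains a flip is determined at its start, and a phase without flips cannot fail. An infinite sequence of such phases would be a fair, undecided execution of positive probability, which is impossible. So with probability at least $1-7M\sqrt\delta\ge1/2$, we reach a rich configuration or complete $M$ phases that contain flips. If the latter has probability at least $\delta$, then the starting configuration was itself rich. In either case, a rich configuration can be reached with probability at least $1/4$.

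\emph{Step 4: Repeat.} By Steps 2 and 3, from any open configuration we can, with probability at least $\delta^2/8$, overrun or return to an open configuration after at least $M$ more flips. Repeating $J$ times gives an overrun with probability at least $(\delta^2/8)^J$. Truncating after sufficiently many events retains half of this probability, which is at least $n^{-21J}$.
\end{proof}

\subsection{Forcing an Unlikely Event: Proof of Lemma~\ref{lem:force}}
\begin{proof}
Let $\mathbb P$ be the honest law of the flips, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. For a history $h$, let $L_i$ be the product, over the flips of player $i$, of the ratio of their conditional probabilities under $\mathbb Q$ and $\mathbb P$. Let $m_i$ be the running minimum of $L_i$, including its initial value $1$. Then $\mathbb Q(h)=\mathbb P(h)\prod_iL_i$.

\emph{Step 1: The attack.} Suppose player $i$ is about to flip, with honest law $\pi$. Write $L_i^\omega$ and $m_i^\omega$ for the values that would follow outcome $\omega$. If $i$ is uncorrupted and draws $\omega$, keep that outcome with probability $m_i^\omega/m_i$, and otherwise corrupt $i$. If $i$ is corrupted, now or earlier, choose its outcome with probability proportional to $\pi(\omega)(L_i^\omega-m_i^\omega)$.

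We claim that history $h$ and corrupted set $B$ occur together with probability
\[\mathbb P(h)\prod_{i\notin B}m_i\prod_{i\in B}(L_i-m_i).\]
This follows by induction, since a flip by $i$ affects only $\mathbb P(h)$ and the factor of $i$. The mass on which $i$ stays uncorrupted with outcome $\omega$ is $\pi(\omega)m_i^\omega$. The total mass on which $i$ is corrupted is
\[(L_i-m_i)+(m_i-\E_\pi m_i^\omega)=\E_\pi(L_i^\omega-m_i^\omega),\]
which is exactly the normalizing constant for its outcome.

Summing over $B$ shows that the history has law $\mathbb Q$, so $E$ always occurs. Player $i$ is corrupted with probability $\E_{\mathbb Q}[1-m_i/L_i]$, evaluated at the end.

\emph{Step 2: The cost.} Let $\kappa_i=\E_{\mathbb Q}\ln L_i$ at the end, so that $\sum_i\kappa_i=\ln(1/q)$. Under $\mathbb Q$, the process $\ln L_i$ is a submartingale and $1/L_i$ is a supermartingale. Hence at any stopping time,
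\[\E_{\mathbb Q}[\ln L_i+1/L_i-1]\le\kappa_i.\]
The function $z+e^{-z}-1$ is nonnegative. It is at least $\theta^2/3$ when $|z|\ge\theta$ and $0<\theta\le1$. Let $Z_i$ be the maximum of $|\ln L_i|$ over time. Stopping when $|\ln L_i|$ first reaches $\theta$ gives $\mathbb Q(Z_i\ge\theta)\le3\kappa_i/\theta^2$. Since $1-m_i/L_i\le2\min(1,Z_i)$,
\[\E_{\mathbb Q}[1-m_i/L_i]\le2\int_0^1\min(1,3\kappa_i/\theta^2)\,d\theta\le4\sqrt{3\kappa_i}\le7\sqrt{\kappa_i}.\]
Summing over the players and applying Cauchy--Schwarz completes the proof.
\end{proof}

\end{document}
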